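\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\slot}{\,\cdot\,}

\title{Equivariant Approximation of Non-Equivariant Operators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Holding some inputs of an equivariant model fixed lets it describe data whose
symmetry is imperfect. \citet{ashman2024} support this idea with a theorem: a
nonlinear operator $T$ on a Hilbert space, if H\"older continuous and well
approximated by its $n$-dimensional truncations $P_nTP_n$, is a uniform limit
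on a ball of equivariant operators with fixed additional inputs. Their proof
interpolates $T$ on a grid and uses a number of fixed inputs that is
super-exponential in $n$. We prove the theorem in a few lines, with no
estimates. We write down one equivariant operator that equals $P_nTP_n$ when
its additional inputs are the first $n$ basis vectors. The argument needs only
$n$ fixed inputs, which is optimal in general, and it removes both the H\"older
assumption and the assumption that the basis is compatible with the group.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Equivariant architectures build a symmetry of the learning problem into the
model. In many applications that symmetry is broken by something the model does
not observe, such as the terrain beneath a weather system. A simple remedy is
to give the model further inputs $t_1, \ldots, t_k$ and to hold them fixed.
Although $E(u, t_1, \ldots, t_k)$ is equivariant in all of its arguments
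jointly, it need not be equivariant in $u$ alone.

\citet{ashman2024} use this device to build approximately equivariant neural
processes. Their main theorem says that, for any group acting by linear
isometries, it suffices to approximate a large class of nonlinear operators.
The proof truncates the operator to $n$ dimensions, samples the truncation on a
fine grid, passes every sample to the model as a fixed input, and bounds the
error of a kernel interpolant. We show that everything after the truncation can
be omitted, because the truncation is already an equivariant operator with $n$
fixed inputs.

This paper makes two contributions.
\begin{enumerate}
    \item We give a short, self-contained proof of the theorem
    (Theorem~\ref{thm:main}). It consists of one formula and a direct check,
    and it dispenses with two of the original hypotheses.
    \item We reduce the number of fixed inputs from super-exponential in $n$ to
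    $n$, and show that this cannot be lowered in general
    (Proposition~\ref{prop:sharp}).
\end{enumerate}
The formula combines two known ideas: forming equivariant maps from inner
products \citep{villar2021,ashman2024}, and evaluating an unconstrained map in
a frame that moves with the input \citep{du2022,kaba2023}.
Section~\ref{sec:related} describes what is taken from each.

\section{Background}
\label{sec:background}

We work in the setting of \citet{ashman2024}. Throughout, $\HH$ is a real
separable Hilbert space, $(e_i)_{i \ge 1}$ is an orthonormal basis of $\HH$,
and $P_n u = \sum_{i=1}^n e_i \ip{e_i}{u}$. Operators may be nonlinear, and
juxtaposition denotes composition. For $S \colon \HH \to \HH$ and $M > 0$, write
\begin{equation}
    \|S\|_M = \sup_{\|u\| \le M} \|S(u)\| \in [0, \infty].
\end{equation}

\subsection{Equivariant Operators}

We fix a group $G$ that acts on $\HH$ by linear maps preserving the inner
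product:
\begin{equation}
    \label{eq:isometry}
    \ip{gu}{gv} = \ip{u}{v} \quad \text{for all $g \in G$ and $u, v \in \HH$.}
\end{equation}
Nothing else is assumed about $G$.

\begin{defi}[Joint equivariance]
An operator $E \colon \HH^{1+k} \to \HH$ is \emph{$G$-equivariant} if
$E(gu, gv_1, \ldots, gv_k) = gE(u, v_1, \ldots, v_k)$ whenever $g \in G$ and
$u, v_1, \ldots, v_k \in \HH$.
\end{defi}

\subsection{Approximation With Fixed Inputs}

The theorem that we reprove distinguishes two cases, according to whether the
basis satisfies
\begin{equation}
    \label{eq:star}
    \operatorname{span}\{ge_1, \ldots, ge_n\}
    = \operatorname{span}\{e_1, \ldots, e_n\}
    \quad \text{for all $g \in G$ and $n \ge 1$.}
    \tag{$\ast$}
\end{equation}

\begin{thm}[Theorem 3 of \citealp{ashman2024}]
\label{thm:original}
Fix $M > 0$ and a continuous operator $T \colon \HH \to \HH$ with
$\|T - P_nTP_n\|_M \to 0$. Suppose that, for some $c, \alpha > 0$, the bound
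$\|T(u) - T(v)\| \le c\|u - v\|^\alpha$ holds for all $u, v \in \HH$. If
\eqref{eq:star} holds, then one can find integers $(k_n)_{n \ge 1}$, continuous
$G$-equivariant operators $E_n \colon \HH^{1+k_n} \to \HH$, and a single
sequence $(t_i)_{i \ge 1}$ in $\HH$ for which
\begin{equation}
    \label{eq:plain}
    \|T - E_n(\slot, t_1, \ldots, t_{k_n})\|_M \to 0.
\end{equation}
Without \eqref{eq:star}, the same is true with \eqref{eq:plain} replaced by
\begin{equation}
    \label{eq:projected}
    \|T - E_n(P_n \slot, t_1, \ldots, t_{k_n})\|_M \to 0.
\end{equation}
\end{thm}

The original statement writes the truncation hypothesis as
$\|T - P_nTP_n\| \to 0$ and does not specify the norm for nonlinear $T$. We have
stated it in the form that the original proof uses, namely uniform convergence
on the ball of radius $M$. No weaker reading is possible, since
\eqref{eq:projected} itself implies this form of the hypothesis
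(Appendix~\ref{app:necessity}).

\section{Equivariant Representation of Truncated Operators}
\label{sec:main}

This section proves Theorem~\ref{thm:original} by representing $P_nTP_n$
exactly. The idea is easiest to see when $T$ is linear, with matrix entries
$T_{ij} = \ip{e_i}{Te_j}$. In that case
\begin{equation}
    P_nTP_n u = \sum_{i=1}^n \sum_{j=1}^n e_i \, T_{ij} \ip{e_j}{u}.
\end{equation}
Keep the numbers $T_{ij}$ as they are, and replace the remaining basis vectors
by variables. The result, $\sum_{i,j} v_i \, T_{ij} \ip{v_j}{u}$, is
equivariant, because the matrix acts only on inner products and $G$ leaves
those unchanged. This reason has nothing to do with the linearity of $T$.

\begin{thm}[Exact representation of truncations]
\label{thm:main}
For a continuous operator $T \colon \HH \to \HH$ and $n \ge 1$, define
$E_n \colon \HH^{1+n} \to \HH$ by
\begin{equation}
    \label{eq:construction}
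    E_n(u, v_1, \ldots, v_n)
    = \sum_{i=1}^n v_i \,
      \Big\langle e_i,\, T\Big( \sum_{j=1}^n e_j \ip{v_j}{u} \Big) \Big\rangle.
\end{equation}
Then $E_n$ is continuous and $G$-equivariant, and, for every $u \in \HH$,
\begin{equation}
    \label{eq:exact}
    E_n(u, e_1, \ldots, e_n) = P_nT(P_n u) = E_n(P_n u, e_1, \ldots, e_n).
\end{equation}
In particular, if $\|T - P_nTP_n\|_M \to 0$, then both \eqref{eq:plain} and
\eqref{eq:projected} hold with $k_n = n$ and $t_i = e_i$. This implies
Theorem~\ref{thm:original}.
\end{thm}

\begin{proof}
The operator $E_n$ is continuous, being composed of $T$, inner products, scalar
multiplications and finite sums.

Replace $(u, v_1, \ldots, v_n)$ by $(gu, gv_1, \ldots, gv_n)$. By
\eqref{eq:isometry}, the numbers $\ip{v_j}{u}$ do not change, so neither does
the scalar $c_i$ that multiplies $v_i$ in \eqref{eq:construction}. The output
therefore changes from $\sum_i c_i v_i$ to
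$\sum_i c_i \, gv_i = g \sum_i c_i v_i$, which is equivariance.

When $v_i = e_i$ for all $i$, the inner sum in \eqref{eq:construction} is
$P_n u$, so the outer sum is $P_nT(P_n u)$. As $P_n^2 = P_n$, this gives
\eqref{eq:exact}. Hence the errors in \eqref{eq:plain} and \eqref{eq:projected}
both equal $\|T - P_nTP_n\|_M$.
\end{proof}

The proof of Theorem~\ref{thm:original} is now complete, and nothing below is
needed for it. The same argument applies to complex $\HH$, with the inner
product linear in its second argument.

\paragraph{Comparison with the original proof.}
Both proofs begin with $P_nTP_n$. To reach accuracy $\varepsilon$,
\citet{ashman2024} then choose a bandwidth $h = (\varepsilon/2c)^{1/\alpha}$,
cover an $n$-dimensional ball by a grid of spacing $h/\sqrt{2n}$, and average
the values of $P_nTP_n$ at the grid points against a normalised kernel. They
must show that this average is continuous\footnote{This step needs a small
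repair. With their convention $0/0 = 0$, the average can jump where the kernel
weights all vanish. Replacing the denominator by its maximum with a small
positive constant resolves this.} and equivariant, and bound its error using
the H\"older condition. Finally, they use \eqref{eq:star} to show that $P_n$
commutes with $G$ and can be absorbed into the equivariant operator. In
\eqref{eq:construction} there is no interpolation, so the H\"older condition is
not needed. The projection is assembled from the additional inputs and moves
with them, so \eqref{eq:star} is not needed either.

The two constructions store $T$ in different places. In the original, the
values of $T$ are carried by the fixed inputs. Here they are carried by $E_n$,
and the fixed inputs are the same for every $T$, $G$ and $M$.
Theorem~\ref{thm:original} permits either choice, and in the neural processes
that motivate it, the operator and the fixed inputs are both learned.

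\paragraph{Removing the condition on the basis.}
Condition \eqref{eq:star} is restrictive. An isometry that preserves the spans
of $e_1, \ldots, e_{n-1}$ and of $e_1, \ldots, e_n$ must send $e_n$ to a
multiple of itself. Under \eqref{eq:star}, every $g$ therefore acts diagonally:
by signs if the scalars are real, and by phases if they are complex. This rules
out all faithful actions of non-abelian groups. It also rules out the
translations of $L^2(\mathbb{R})$, since a non-zero translation has no
eigenvectors. Theorem~\ref{thm:main} gives \eqref{eq:plain} in these cases too.

\subsection{The Number of Fixed Inputs}
\label{sec:number}

The grid construction uses $k_n = 2(1 + 2\lceil \sqrt{2n}\,M/h \rceil)^n$ fixed
inputs, against $2n$ in the separate result of \citet{ashman2024} for linear
operators. They leave open how fast $k_n$ must grow. By
Theorem~\ref{thm:main}, nonlinearity costs nothing: $n$ fixed inputs always
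reproduce the $n$-dimensional truncation. For particular groups or operators
fewer may do, but no smaller number works in general.

\begin{prop}[$n$ fixed inputs can be necessary]
\label{prop:sharp}
Let $G$ be the group of all orthogonal transformations of $\HH$, and let
$T = P_n$, so that $T = P_nTP_n$. If $k < n$, then every $G$-equivariant
$E \colon \HH^{1+k} \to \HH$ and all $t_1, \ldots, t_k \in \HH$ satisfy
$\|T - E(\slot, t_1, \ldots, t_k)\|_M \ge M/2$.
\end{prop}

The proof uses a single reflection and is given in Appendix~\ref{app:sharp}.

\section{Related Work}
\label{sec:related}

\paragraph{Symmetry breaking with fixed inputs.}
The closest work is that of \citet{ashman2024}, whose proof of
Theorem~\ref{thm:original} is the only earlier one that we know. Their
treatment of linear operators already observes that
$\sum_i e_i \ip{\tau_i}{u}$ is equivariant in $u$, $e_i$ and $\tau_i$ jointly.
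They take $\tau_i = T^* e_i$, which requires an adjoint and so confines that
argument to linear $T$. We keep their observation and apply $T$ to the
coefficients instead. Fixed inputs have a longer history in continuum
mechanics, where anisotropic laws are written as isotropic functions with
additional structural arguments \citep{boehler1979,liu1982,xiao1997}. In
finite dimensions, reference frames and reference vectors are supplied to
equivariant networks by \citet{vadgama2025} and \citet{favaro2025}, among
others. \citet[Theorem 2]{goel2026} show that fixing an input of a universal
equivariant family yields a family that is universal for the stabiliser of that
input, and \citet[Proposition 4.1]{michaeli2026} specialise this to a trivial
stabiliser. Both results assume a compact group and compact domains. They do
not cover Theorem~\ref{thm:original}, where the group is arbitrary, the ball is
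not compact, and there may be no finite tuple with trivial stabiliser.

\paragraph{Invariant scalars and canonicalisation.}
\citet{villar2021}, building on classical invariant theory, characterise the
$O(d)$-equivariant vector-valued functions of several vectors as linear
combinations of those vectors with coefficients that depend on their inner
products. Formula \eqref{eq:construction} has this form. We need only the
elementary fact that such combinations are equivariant, which our proof checks
directly. Reading off coordinates in a moving frame, applying an unconstrained
map and recombining the frame vectors is also an established technique
\citep{du2022,puny2022,kaba2023}. Indeed, with
$V = \sum_{i=1}^n v_i \ip{e_i}{\slot}$, our formula reads $VT(V^*u)$, which
resembles the canonicalised form $h(x)f(h(x)^{-1}x)$ of \citet{kaba2023}.
There, $h(x)$ is a group element computed from the data, and a continuous
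choice need not exist \citep{dym2024}. Here $V$ is supplied as an input and its
adjoint stands in for the inverse, so the formula is defined and continuous for
all $v_1, \ldots, v_n$. Our contribution is to note that this form turns
Theorem~\ref{thm:original} into an identity.

\section{Conclusion}
\label{sec:conclusion}

The $n$-dimensional truncation of any continuous operator is a continuous
equivariant operator evaluated at $n$ fixed basis vectors. This proves the
approximation theorem of \citet{ashman2024} under fewer hypotheses and with
linearly many fixed inputs. Like the original, the result concerns the
existence of equivariant operators, and it does not say how efficiently a given
architecture can learn them. Our lower bound also uses the full orthogonal
group, and we have not determined how many fixed inputs are required for
smaller groups such as translations.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}
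\label{app:sharp}

\begin{proof}
Write $F = E(\slot, t_1, \ldots, t_k)$. The range and the kernel of $P_n$ both
have dimension greater than $k$. We can therefore pick $u$ in the range and $w$
in the kernel, each of norm $M$ and orthogonal to $t_1, \ldots, t_k$. The
reflection $g$ in the hyperplane orthogonal to $u - w$ sends $u$ to $w$ and
fixes every $t_i$. Equivariance gives $F(w) = gF(u)$, so
$\|F(w)\| = \|F(u)\|$. Since $T(u) = u$ and $T(w) = 0$,
\begin{equation*}
    M \le \|u - F(u)\| + \|F(u)\|
      = \|T(u) - F(u)\| + \|T(w) - F(w)\|
      \le 2\|T - F\|_M. \qedhere
\end{equation*}
\end{proof}

\section{Necessity of the Truncation Hypothesis}
\label{app:necessity}

Taking $F_n = E_n(\slot, t_1, \ldots, t_{k_n})$ in the next proposition shows
that conclusion \eqref{eq:projected} forces the truncation hypothesis in the
form in which we have stated it.

\begin{prop}
Let $T \colon \HH \to \HH$ be continuous and let $M > 0$. If there are maps
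$F_n \colon \HH \to \HH$ with $\|T - F_nP_n\|_M \to 0$, then
$\|T - P_nTP_n\|_M \to 0$.
\end{prop}

\begin{proof}
Put $\delta_n = \|T - F_nP_n\|_M$. If $\|u\| \le M$, then both $T(u)$ and
$T(P_n u)$ lie within $\delta_n$ of $F_n(P_n u)$. Hence
$\|T - TP_n\|_M \le 2\delta_n$. Fix $m$ with $\delta_m < \infty$. The set
$K_m = \{T(P_m u) : \|u\| \le M\}$ is compact, being a continuous image of a
closed finite-dimensional ball. Since
\begin{equation*}
    T - P_nTP_n = (I - P_n)(T - TP_m) + (I - P_n)TP_m + P_n(T - TP_n),
\end{equation*}
and $P_n$ and $I - P_n$ are linear with norm at most one, we obtain
\begin{equation*}
    \|T - P_nTP_n\|_M
    \le 2\delta_m + \sup_{y \in K_m} \|y - P_n y\| + 2\delta_n.
\end{equation*}
As $n \to \infty$, the continuous functions $y \mapsto \|y - P_n y\|$ decrease
pointwise to zero, so by Dini's theorem they converge uniformly on $K_m$. Thus
$\limsup_n \|T - P_nTP_n\|_M \le 2\delta_m$, and letting $m \to \infty$
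finishes the proof.
\end{proof}

\end{document}
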